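# HOW POPULATION RLHF AND NASH LEARNING DIVIDE THE KL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Kullback–Leibler (KL) constraint gives alignment a limited budget, and users disagree about how to spend it. Distortion bounds control their average utility but do not say who benefits. We study this question with one prompt, exact comparison probabilities, an unrestricted reward, and data drawn from the reference policy. A user's *rating* of an output is the logarithm of the expected number of reference samples needed to beat it. For arbitrary preferences, we prove that unclipped reinforcement learning from human feedback (RLHF) is nearly max-min optimal at every budget. If some feasible policy has expected minimum rating $\Gamma$, then every group of mass $\alpha$ receives at least $\Gamma-\log(1+\Gamma)-\log(1/\alpha)-4$. Nash learning obeys a proportionality principle instead, provided preferences are positively associated under the reference. For $k$ groups with independent and sufficiently fine rankings, these results determine how a budget $\tau$ is divided. Up to $O(\log\tau)$, RLHF spends $\tau/k$ on each group, whatever its fixed size, while Nash learning spends $\alpha_i\tau$ on a group of mass $\alpha_i$. We also prove a max-min guarantee in utility for Bradley–Terry users whose utilities concentrate and admit a common improvement.

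## 1 INTRODUCTION

RLHF pools comparisons from many users into one reward and maximizes that reward near a reference policy (Christiano et al., 2017; Ouyang et al., 2022). Nash learning from human feedback (NLHF) uses the same comparisons to find a policy that no feasible rival beats (Munos et al., 2024). Both methods make a collective decision on behalf of people who disagree.

Their performance for the average user is now well understood. With Bradley–Terry temperature $\beta$, NLHF attains the optimal distortion, which has order $\beta$ (Gölz et al., 2025). When comparisons are drawn from the reference, RLHF attains the same order with reward clipping (Oko et al., 2026) and without it (Anonymous, 2026). Worst-case average utility therefore barely distinguishes the methods.

Much of the concern about pooling is about minorities. A single reward is widely expected to follow the majority, and several methods have been designed to correct this (Chakraborty et al., 2024; Ramesh et al., 2024). The expectation is right when two groups contest a choice between two outputs. A language model, however, has many outputs and can often serve several groups at once. The scarce resource is then the KL budget.

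We study how this resource is divided. Suppose that groups containing 99% and 1% of the users rank outputs finely, by independent criteria. We show that, as the budget grows, NLHF divides it in the ratio 99:1 and RLHF divides it evenly. Neither method is told that there are two groups.

The mechanism for RLHF is simple. Among good outputs, the pooled probability of losing to the reference is dominated by the least satisfied group. The fitted reward orders outputs by this probability. As Anonymous (2026) emphasizes, that order does not determine a KL-constrained policy, which also responds to reward gaps. We need to control the effect of those gaps up to an additive constant, with no assumption on preferences.

### 1.1 Our Contributions

All results concern a single prompt, population comparison probabilities, an unrestricted reward vector, and no mismatch between the data and the reference.

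- **RLHF is nearly egalitarian.** Every group's rating is within logarithmic terms of the max-min value of the KL ball (Theorem 1). Preferences may be cyclic, and a second form of the bound tolerates random labels. The dependence on group size is optimal among all methods that see only pooled comparisons (Proposition 8).
- **NLHF is proportional.** For positively associated preferences, a group of mass $\alpha$ needs budget at least $\rho\alpha\tau$ to beat the Nash policy by margin $\rho$ (Theorem 2).
- **The two divisions of the budget.** For independent, sufficiently fine rankings, RLHF gives equal shares and NLHF gives proportional shares, up to $O(\log\tau)$ (Theorem 3).
- **Max-min utility.** For Bradley–Terry users with concentrated utilities and a common improvement, RLHF nearly maximizes the smallest expected gain over the reference (Theorem 4). A related bound holds without concentration, and it fails for reward clipping, win-rate maximization, and NLHF (Corollary 7 and Proposition 9).

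### 1.2 Related Work

**Distortion of alignment.** Siththaranjan et al. (2024) show that a pooled Bradley–Terry reward ranks outputs by Borda score. Gölz et al. (2025), Alipour & Goyal (2026), and Oko et al. (2026) bound the resulting loss in average utility. Our starting point is Anonymous (2026), which compares reward maximization and win-rate maximization in one KL ball. We borrow that strategy and its case split at tilt parameter one. Its comparison is multiplicative and concerns bounded scores, so it cannot distinguish win rates close to one. Lemma 6 supplies the additive comparison needed there.

**Protecting groups.** Chakraborty et al. (2024) bound from below the gap between a single-reward policy and a group's own optimum. They propose learning several rewards and maximizing the worst. Our results are consistent with their bound, since a max-min policy also falls short of each group's own optimum. Ramesh et al. (2024) use group labels in training. Brodkey et al. (2026) obtain groupwise distortion bounds by serving different policies to observable groups. We analyze the unmodified methods, with one policy and no group information.

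**Fair division and contests.** Equalizing gains and equalizing resource equivalents are classical principles (Kalai, 1977; Pazner & Schmeidler, 1978). For rankings, our ratings are logarithms of quantiles, which Babichenko et al. (2024) and Alamdari et al. (2024) use as measures of fairness. Theorem 2 is a KL analogue of the core (Foley, 1970) and of stable lotteries (Cheng et al., 2020). Spending in proportion to value is also familiar from Colonel Blotto games (Gross & Wagner, 1950).

## 2 Population Model and Main Results

Let $\mathcal X$ be a finite set of outputs and $\mu$ a reference distribution with full support. There are $k$ user types with masses $\alpha_i>0$ summing to one. Type $i$ prefers $x$ to $y$ with probability $p^i_{xy}$. We require only that $p^i$ be a *preference matrix*, meaning that $p^i_{xy}\ge0$ and $p^i_{xy}+p^i_{yx}=1$. A *group* $G$ is a nonempty set of types, with mass $\alpha_G=\sum_{i\in G}\alpha_i$. On any other quantity, a subscript $G$ denotes the mass-weighted average over $G$.

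Two special cases use a utility vector $u^i$. A *Bradley–Terry type* has $p^i_{xy}=\sigma(\beta(u^i_x-u^i_y))$, where $\sigma(z)=1/(1+e^{-z})$ and $\beta>0$. A *ranking type* picks the output of higher utility and breaks ties with a fair coin.

**Comparison data.** Both outputs in a comparison are drawn from $\mu$. With probability $\eta\in[0,1/2]$, the label is replaced by a fair coin. The learner observes

$$p_{xy}=\frac\eta2+(1-\eta)\sum_i\alpha_ip^i_{xy}.$$

We assume $0<p_{xy}<1$. This is automatic for Bradley–Terry types and whenever $\eta>0$.

**Reward fitting.** The reward $r$ maximizes $\sum_{x,y}\mu_x\mu_yp_{xy}\log\sigma(r_x-r_y)$. This objective tends to $-\infty$ when any reward difference diverges, so a finite maximizer exists. Its first-order conditions are

$$\sum_y\mu_y\sigma(r_y-r_x)=\sum_y\mu_yp_{yx}\qquad(x\in\mathcal X).\tag{1}$$

**Policy optimization.** Fix $0<\tau<\infty$ and let $\mathcal B=\{\pi:\mathrm{KL}(\pi\|\mu)\le\tau\}$. Large budgets include the unconstrained problem. An *RLHF policy* $q$ is any maximizer of $\mathbb E_\pi r$ over $\mathcal B$. A *Nash policy* is any $\nu\in\mathcal B$ with $\sum_{x,y}\pi_x\nu_yp_{xy}\le1/2$ for every $\pi\in\mathcal B$. These are the KL-constrained formulations of Gölz et al. (2025).

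**Ratings.** Define

$$\delta_i(x)=\sum_y\mu_yp^i_{yx},\qquad \ell_i(x)=-\log\delta_i(x).$$

Type $i$ must see $e^{\ell_i(x)}$ reference samples, on average, before preferring one to $x$. Ratings are finite and nonnegative, and they refer to true preferences before label noise. They are measured in the same units as the budget: no feasible policy has expected rating above $\tau+O(\log(2+\tau))$ (Lemma 5).

We use two egalitarian benchmarks:

$$\Gamma=\max_{\pi\in\mathcal B}\mathbb E_\pi\min_i\ell_i,\qquad \Gamma_0=\max_{\pi\in\mathcal B}\min_i\log\frac1{\mathbb E_\pi\delta_i}.$$

The first scores each output by its least satisfied type. The second optimizes the worst type's win rate against the reference. Both may use full knowledge of the types.

**Theorem 1** (RLHF is nearly egalitarian at every budget)**.** *For arbitrary preference matrices, every RLHF policy $q$ and every group $G$ satisfy*

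$$\mathbb E_q\ell_G\ge\Gamma-\log(1+\Gamma)-\log(1/\alpha_G)-4\qquad\text{if }\eta=0,\tag{2}$$

$$\mathbb E_q\ell_G\ge\Gamma_0-\log(1/\alpha_G)-6\qquad\text{for every }\eta\in[0,1/2].\tag{3}$$

The constants do not depend on the number of outputs or types, or on the range of the reward. The bounds are informative when the budget can reach outputs that all types rate highly. For diametrically opposed groups they say nothing.

Call the population *positively associated* if it consists of Bradley–Terry or ranking types and $(u^1_x,\dots,u^k_x)$ is an associated random vector under $x\sim\mu$. This means that any two coordinatewise nondecreasing functions of it have nonnegative covariance. Independent utilities have this property, as do arbitrary nondecreasing functions of shared independent attributes (Esary et al., 1967).

**Theorem 2** (NLHF is proportional)**.** *Let the population be positively associated and let $\nu$ be a Nash policy. For every group $G$ and every policy $\pi$,*

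$$\sum_{i\in G}\frac{\alpha_i}{\alpha_G}\sum_{x,y}\pi_x\nu_y\,(2p^i_{xy}-1)\le\frac{\mathrm{KL}(\pi\|\mu)}{\alpha_G\tau}.\tag{4}$$

The left side is the margin by which $G$ prefers $\pi$ to $\nu$. A group cannot win decisively using much less than its proportional share of the budget.

To measure spending, let $K_i(\pi)$ be the KL divergence between the laws of $u^i_x$ under $\pi$ and under $\mu$. If the utilities are independent under $\mu$, data processing and the chain rule give

$$\sum_iK_i(\pi)\le\mathrm{KL}(\pi\|\mu).\tag{5}$$

**Theorem 3** (Equal and proportional shares)**.** *Consider positively associated ranking types and any $\eta\in(0,1/2]$. Suppose every indifference class of every type has reference mass at most $e^{-2(1+\tau)^2}$. Then*

$$\mathbb E_q\ell_i\ge\frac\tau k-\log\frac1{\alpha_i}-7,\qquad \mathbb E_\nu\ell_i\ge\alpha_i\tau-\log(1+2\tau)-\frac12.\tag{6}$$

*If the utilities are independent under $\mu$ and $\tau\ge2$, then*

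$$K_i(q)=\frac\tau k+O(\log\tau),\qquad K_i(\nu)=\alpha_i\tau+O(\log\tau),\tag{7}$$

*and $\mathbb E_q\ell_i$ and $\mathbb E_\nu\ell_i$ have the same respective expansions. The implied constants depend only on $\alpha_1,\dots,\alpha_k$.*

Our last theorem returns to cardinal utility. Write $g_i(x)=u^i_x-\mathbb E_\mu u^i$ for the gain over the reference, and let $M=\max_{\pi\in\mathcal B}\min_i\mathbb E_\pi g_i$. Say that utilities are *$v$-concentrated*, with $v>0$, if $\mathrm{Var}_\pi(u^i)\le v$ for every $i$ and every $\pi\propto\mu e^h$ with $h\in\mathrm{span}(u^1,\dots,u^k)$.

**Theorem 4** (Max-min utility)**.** *Consider Bradley–Terry types with $v$-concentrated utilities and any $\eta\in[0,1/2]$. Set $\varepsilon_i=\beta v+[7+\log(1/\alpha_i)]/\beta$. If $M>2\varepsilon_i$, then*

$$\mathbb E_qg_i\ge M-2\varepsilon_i-\sqrt{8v\tau\varepsilon_i/M}.\tag{8}$$

**Proof overview.** Section 3 shows that the reward policy competes with every suitably normalized lower bound on the pooled rating. Section 4 chooses such lower bounds and passes from pooled ratings to groups and utilities. Section 5 writes the Nash policy as an exponential tilt and uses association to separate one group from the others. Section 6 gives lower bounds.

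## 3 An Additive Comparison between Rewards and Ratings

We use three standard facts. The first is the variational inequality

$$\mathbb E_\pi h\le\mathrm{KL}(\pi\|\mu)+\log\mathbb E_\mu e^h,\tag{9}$$

with equality exactly at $\pi\propto\mu e^h$. The second follows from data processing: for every nonempty event $A$,

$$\pi(A)\log\frac1{\mu(A)}\le\mathrm{KL}(\pi\|\mu)+\log2.\tag{10}$$

The third describes maximizers of $\mathbb E_\pi h$ over $\mathcal B$. A maximizer is either *saturated*, meaning supported on $\arg\max h$, or a tilt $\pi\propto\mu e^{\lambda h}$ with $\lambda>0$ and divergence exactly $\tau$. Indeed, the divergence of the tilt increases continuously from zero to $-\log\mu(\arg\max h)$. For budgets below that limit, the equality case of (9) identifies the maximizer. For other budgets, the value $\max h$ is attainable.

### 3.1 High Ratings Are Rare

**Lemma 5.** *Let $\ell$ be the rating of any preference matrix. For $t\in\mathbb R$ and $0\le\theta<1$,*

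$$\mu(\ell\ge t)\le2e^{-t},\qquad \mathbb E_\mu e^{\theta\ell}\le\frac2{1-\theta}.\tag{11}$$

*Consequently, a policy with $\mathbb E_\pi\ell=L$ satisfies*

$$\mathrm{KL}(\pi\|\mu)\ge L-\log(1+L)-2.\tag{12}$$

*Proof.* Let $P$ be the matrix and $A=\{\ell\ge t\}$. Counting only comparisons inside $A$ gives

$$e^{-t}\mu(A)\ge\sum_{x,y\in A}\mu_x\mu_yP_{yx}=\tfrac12\mu(A)^2.$$

This is the tail bound. Integrating it gives $\mathbb E_\mu e^{\theta\ell}\le1+2\theta/(1-\theta)\le2/(1-\theta)$. For (12), apply (9) to $\theta\ell$ with $\theta=L/(1+L)$, and use $\theta L\ge L-1$. □

### 3.2 Comparing the Optima

Define

$$D(z)=\sum_y\mu_y\sigma(r_y-z),\qquad \hat\ell(x)=-\log D(r_x).$$

By (1), $\hat\ell$ is the rating of the observed matrix $p$. It is strictly increasing in the reward, but its gaps can be arbitrarily smaller than reward gaps. The next lemma shows that this discrepancy costs only a constant.

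**Lemma 6** (Reward-to-rating comparison)**.** *Suppose $W\le\hat\ell$ pointwise and $\mathbb E_\mu e^W\le1$. Then every $\pi\in\mathcal B$ satisfies*

$$\mathbb E_\pi W\le\mathbb E_q\hat\ell+\log4.\tag{13}$$

*Proof.* A saturated $q$ attains $\max\hat\ell$, and the claim follows. Otherwise $q\propto\mu e^{\lambda r}$ and $\mathrm{KL}(q\|\mu)=\tau$.

**Case $\lambda\le1$.** We have $\sigma(z)\le\min\{1,e^z\}\le e^{\lambda z}$, so

$$D(r_x)\le\sum_y\mu_ye^{\lambda(r_y-r_x)}=\mu_x/q_x.$$

Hence $\mathbb E_q\hat\ell\ge\tau$, while (9) gives $\mathbb E_\pi W\le\tau$.

**Case $\lambda>1$.** Shift $r$ so that $a=e^r$ has $\mathbb E_\mu a=1$. Then $D(r_x)\le1/a_x$, so $\hat\ell\ge r$. Let $a_0$ be a median of $a$ under the probability distribution $\omega_y=\mu_ya_y$. The two halves of this distribution give

$$D(r_x)=\mathbb E_{y\sim\omega}\frac1{a_x+a_y}\ge\frac1{2(a_x+a_0)},\qquad \mathbb E_\mu a^\lambda=\mathbb E_\omega a^{\lambda-1}\ge\frac{a_0^{\lambda-1}}2.$$

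Put $h=e^W$ and $h_0=\min\{h,2a_0\}$. The first inequality gives $0\le h-h_0\le2a$. The second, together with $\mathbb E_\mu h\le1$, gives

$$\mathbb E_\mu h_0^\lambda\le(2a_0)^{\lambda-1}\le2^\lambda\,\mathbb E_\mu a^\lambda.$$

The triangle inequality in $L^\lambda(\mu)$ now yields $\|h\|_\lambda\le4\|a\|_\lambda$. Apply (9) to $\lambda W$ and use $\tau=\lambda\mathbb E_qr-\log\mathbb E_\mu a^\lambda$:

$$\mathbb E_\pi W\le\frac\tau\lambda+\log\|h\|_\lambda\le\frac\tau\lambda+\log\|a\|_\lambda+\log4=\mathbb E_qr+\log4.$$

Since $r\le\hat\ell$, this proves (13). □

## 4 From Pooled Ratings to Groups and Utilities

Let $\delta=\sum_i\alpha_i\delta_i$ and $\ell=-\log\delta$. Equation (1) reads

$$D(r_x)=\eta/2+(1-\eta)\delta(x).\tag{14}$$

Since $\alpha_G\delta_G\le\delta\le\max_i\delta_i$, Jensen's inequality gives the pointwise bounds

$$\min_i\ell_i\le\ell\le\ell_G+\log(1/\alpha_G).\tag{15}$$

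The pooled rating is thus a soft minimum of the users' ratings. Group size enters only through an additive logarithm.

*Proof of Theorem 1.* If $\eta=0$, then $\hat\ell=\ell$. Take $\theta=\Gamma/(1+\Gamma)$ and $W=\theta\ell-\log[2/(1-\theta)]$. By Lemma 5 and $\ell\ge0$, this function is admissible in Lemma 6. A policy attaining $\Gamma$ has $\mathbb E_\pi\ell\ge\Gamma$ by (15). Therefore

$$\mathbb E_q\ell\ge\Gamma-1-\log(1+\Gamma)-\log8,$$

and (15) proves (2).

For (3), let $\pi$ attain $\Gamma_0$ and put $\delta^\star=\mathbb E_\pi\delta\le e^{-\Gamma_0}$. By (15), it suffices to prove

$$\mathbb E_q\ell\ge\log(1/\delta^\star)-6.\tag{16}$$

First suppose $\eta\le8\delta^\star$. Set $L=-\log\mathbb E_\pi e^{-\hat\ell}$, so that $L\ge\log[1/(5\delta^\star)]$ by (14). Choose

$$W=L-2(L-\hat\ell)_+-\log4.$$

Then $W\le\hat\ell$, and the tail bound in Lemma 5 gives

$$4\,\mathbb E_\mu e^W=\int_{-\infty}^L2e^{2t-L}\mu(\hat\ell\ge t)\,dt\le4.$$

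The inequality $z_+\le e^{z-1}$ gives $\mathbb E_\pi(L-\hat\ell)_+\le1/e$. Lemma 6 therefore yields $\mathbb E_q\hat\ell\ge L-2/e-\log16$. By (14), $\ell\ge\hat\ell-\log2$. Since $2/e+\log160<6$, we obtain (16).

If $\eta>8\delta^\star$, random labels dominate the observed losses of $\pi$. Appendix A shows that the top of the fitted reward is then approximately linear in $\delta$, and proves (16) in this case. □

Lemma 6 also gives a utility guarantee in the model of Gölz et al. (2025), for any reference.

**Corollary 7.** *Consider Bradley–Terry types with utilities in $[0,1]$ and $\eta=0$. Let $J_j=\beta^{-1}\log\mathbb E_\mu e^{\beta u^j}$ be the soft maximum of type $j$'s utility under the reference. Every group satisfies*

$$\mathbb E_qu_G\ge\max_{\pi\in\mathcal B}\mathbb E_\pi\min_j(u^j-J_j)-\frac{\log(8/\alpha_G)}\beta.$$

*Proof.* The bounds $\frac12e^{-z_+}\le\sigma(-z)\le e^{-z}$ give

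$$\beta(u^j_x-J_j)\le\ell_j(x)\le\beta u^j_x+\log2.$$

Hence $W=\beta\min_j(u^j-J_j)$ is admissible in Lemma 6. Combine (13), (15), and the upper bound on $\ell_j$. □

**Long outputs.** Theorem 4, proved in Appendix B, has the same utility objective on both sides. It applies to the memoryless model used in asymptotic studies of alignment (Yang et al., 2024). Let the reference generate $N$ i.i.d. tokens from a fixed distribution, and let $u^i_x=N^{-1}\sum_n\phi_i(x_n)$ for fixed token utilities $\phi_i\in[0,1]$. Every tilt in the definition of concentration is a product distribution, so we may take $v=1/(4N)$.

Fix a per-token budget $t>0$ and set $\tau=tN$. Suppose that no convex combination of the $\phi_i$ is constant. By Gordan's theorem, a small change in the token distribution then benefits every type, so $M$ is bounded below independently of $N$. If $\beta\to\infty$, $\beta=o(N)$, and $\log(1/\alpha_i)=o(\beta)$ for all $i$, Theorem 4 gives

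$$\frac{\min_i\mathbb E_qg_i}{\max_{\pi\in\mathcal B}\min_i\mathbb E_\pi g_i}\longrightarrow1.\tag{17}$$

This range includes $\beta\asymp\sqrt N$, where two typical reference outputs have log odds of constant order.

**The cost to a majority.** The same effect gives a small group great influence. Take three equally likely tokens, $t=\log3$, and

$$\phi_1=(1,0,\tfrac12+\xi),\qquad\phi_2=(0,1,\tfrac12+\xi)$$

for a small $\xi>0$. The two gains sum to at most $2\xi$. In the limit (17), type 2 has positive gain, so type 1 gains at most $2\xi$. This holds even when $\alpha_1\to1$ at a permitted rate, although type 1 alone could gain almost $1/2$.

## 5 Nash Learning and the Division of the Budget

Let $F_i(x)=\sum_y\nu_yp^i_{xy}$ and $F=\sum_i\alpha_iF_i$. Each $F_i$ is a nondecreasing function of $u^i_x$, and $\mathbb E_\nu F_i=1/2$. Label noise only rescales margins, so $\nu$ maximizes $\mathbb E_\pi F$ over $\mathcal B$.

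*Proof of Theorem 2.* Put $\theta=2\alpha_G\tau$. We claim that

$$\mathbb E_\mu e^{\theta F_G}\cdot\mathbb E_\nu e^{-\theta F_G}\le1.\tag{18}$$

Suppose first that $\nu$ is saturated. Association implies that the types' top indifference classes have a common element. Every maximizer of $F$ therefore maximizes each $F_i$. Thus $F_G$ equals its maximum on the support of $\nu$, and (18) follows.

Otherwise $\nu=\mu e^{\lambda F}/Z$ and $\tau=\lambda/2-\log Z$. Since $F\ge0$, we have $Z\ge1$ and hence $\lambda\ge2\tau$. Both $\alpha_GF_G$ and $F-\alpha_GF_G$ are nondecreasing in the utility vector. Association gives

$$Z\ge\mathbb E_\mu e^{\lambda\alpha_GF_G}\cdot\mathbb E_\mu e^{\lambda(F-\alpha_GF_G)}=\mathbb E_\mu e^{\lambda\alpha_GF_G}\cdot Z\,\mathbb E_\nu e^{-\lambda\alpha_GF_G}.$$

Cancel $Z$. Applying Jensen's inequality to both factors with the concave power $2\tau/\lambda$ proves (18).

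Since $\mathbb E_\nu e^{-\theta F_G}\ge e^{-\theta/2}$, we obtain $\mathbb E_\mu e^{\theta(F_G-1/2)}\le1$. Now (9) gives $\theta(\mathbb E_\pi F_G-1/2)\le\mathrm{KL}(\pi\|\mu)$, which is (4). □

*Proof of Theorem 3.* **RLHF.** Let $A_i$ be the smallest upper level set of $u^i$ with mass at least $e^{-\tau/k}$. The bound on indifference classes gives $\mu(A_i)\le2e^{-\tau/k}$. Only outputs in $A_i$ can beat an output in $A_i$, so $\delta_i\le2e^{-\tau/k}$ there.

By association, $A=\bigcap_iA_i$ has mass at least $e^{-\tau}$. The policy $\mu(\cdot\mid A)$ is therefore feasible, and $\Gamma_0\ge\tau/k-\log2$. Equation (3) gives the first half of (6).

**NLHF.** By (10), each indifference class of type $i$ has $\nu$-mass at most $1/[2(1+\tau)]$. Arrange the classes from worst to best as consecutive subintervals of $[0,1]$, with lengths equal to their $\nu$-masses. On each class, $F_i$ equals the midpoint of its interval. With $\theta=2\alpha_i\tau$, this gives

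$$\mathbb E_\nu e^{-\theta F_i}\ge e^{-\theta/[4(1+\tau)]}\int_0^1e^{-\theta t}\,dt\ge\frac{e^{-1/2}}{1+\theta}.$$

Markov's inequality and (18) imply

$$\delta_i(x)\le\mu(u^i\ge u^i_x)\le e^{-\theta F_i(x)}\,\mathbb E_\mu e^{\theta F_i}\le e^{1/2}(1+\theta)e^{-\theta F_i(x)}.$$

Take negative logarithms and average under $\nu$. Since $\mathbb E_\nu F_i=1/2$, the second half of (6) follows.

**Independent utilities.** Let $(\pi,s_i)$ be either $(q,1/k)$ or $(\nu,\alpha_i)$, and put $L_i=\mathbb E_\pi\ell_i$. The rating $\ell_i$ is a function of $u^i$. The proof of (12), applied to the laws of $u^i$, therefore gives

$$K_i(\pi)\ge L_i-\log(1+L_i)-2.\tag{19}$$

The right side increases with $L_i$, so (6) yields $K_i(\pi)\ge s_i\tau-O(\log\tau)$ for every $i$. Because $\sum_is_i=1$, inequality (5) turns these lower bounds into matching upper bounds. Finally, (19) gives $L_i\le s_i\tau+O(\log\tau)$. □

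## 6 Lower Bounds

The logarithmic dependence on group size in Theorem 1 cannot be improved by changing the method.

**Proposition 8.** *Fix $0<\alpha\le1/2$ and any possibly randomized method that sees only $(p,\mu,\tau)$. There are instances with $\eta=0$ and arbitrarily large $\min\{\Gamma,\Gamma_0\}$ on which a type of mass $\alpha$ has expected rating at most $\min\{\Gamma,\Gamma_0\}-\log(1/\alpha)+2$.*

*Proof.* Fix $0<\rho\le\alpha/2$. A background output $b$ has mass $1-\rho$, and $n$ other outputs have mass $\rho/n$ each. Set $\tau=\log(n/\rho)$. There are two types, both indifferent among the $n$ outputs. One of these outputs, $o$, loses to $b$ with probability $\rho$ for both types. Each remaining output loses to $b$ with probability $\rho/\alpha$ for the type of mass $\alpha$, and with probability zero for the other type.

The pooled matrix does not depend on $o$. For some choice of $o$, the method therefore assigns it expected probability at most $1/n$. Both types have $\rho\le\delta_i(o)\le2\rho$, so $\Gamma,\Gamma_0\ge\log[1/(2\rho)]$. At every other output, including $b$, the type of mass $\alpha$ has $\delta_i\ge\rho/(2\alpha)$. Its expected rating is at most

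$$\log\frac{2\alpha}\rho+\frac1n\log\frac1\rho.$$

Since $\log4<2$, taking $n$ large proves the claim. □

The next instance, modeled on the rare-output construction of Anonymous (2026), shows a benefit of leaving the reward unclipped. The *win-rate policy* minimizes $\mathbb E_\pi\delta$ over $\mathcal B$. It satisfies (3) directly by Jensen's inequality and (15), but it need not satisfy Corollary 7. The clipping rule of Oko et al. (2026) truncates $r$ to $[z_c,z_c+2c]$, where $D(z_c)=1/2+c^3/16$ and $0<c\le1/316$.

**Proposition 9.** *Fix $\beta\ge1$, $0<\alpha<1/2$, and $\eta=0$. Let outputs $(b,x,y)$ have $\mu_x=e^{-2\tau}$ and $\mu_y=e^{-\tau}$. A Bradley–Terry type of mass $1-\alpha$ has utilities $(0,1,1)$, and one of mass $\alpha$ has utilities $(0,1,0)$. As $\tau\to\infty$, unclipped RLHF gives the minority utility at least*

$$\frac12-\frac{\log(8/\alpha)}\beta-o(1).$$

*NLHF, the win-rate policy, and clipped RLHF give it utility $o(1)$.*

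*Proof.* For large $\tau$, the uniform policy on $\{b,x\}$ is feasible, and both $J_j$ tend to zero. Corollary 7 gives the first claim.

The minority's utility under $\pi$ is $\pi_x$. Every feasible policy satisfies $\tau\ge\tau(2\pi_x+\pi_y)-\log3$, so

$$\pi_x\le\pi_b+o(1).\tag{20}$$

The point mass on $y$ is feasible. Write $T=\tanh(\beta/2)$. The margin of $\pi$ against $y$ is $T[\alpha\pi_x-(1-\alpha)\pi_b]$, which is nonnegative for a Nash policy. Up to $o(1)$, the same expression is twice the difference between the win rates of $\pi$ and $y$ against $\mu$. It is therefore at least $-o(1)$ for the win-rate policy. In both cases, (20) and $\alpha<1/2$ force $\pi_x\to0$.

For clipping, normalize $r_b=0$. Equation (1) gives $r_x\to2\operatorname{artanh}T$ and $r_y\to2\operatorname{artanh}((1-\alpha)T)$, and both limits exceed $2c$. Meanwhile $z_c$ tends to a point of $(-2c,0)$. For large $\tau$, the clipped rewards of $x$ and $y$ are equal and exceed that of $b$. Every optimum has $\pi_b=0$, and (20) applies. □

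## 7 Conclusion

RLHF and NLHF have the same worst-case distortion order without distribution mismatch, but they distribute their benefits differently. Unclipped RLHF nearly maximizes the expected rating of the least satisfied group, with group size entering logarithmically. Under positive association, NLHF protects each group in proportion to its size. For independent fine rankings, these principles yield equal and proportional divisions of the KL budget.

These are statements about population optima. The egalitarian behavior depends on small losing probabilities, and we do not show that it survives limited data or a restricted reward class. Determining how much data and model capacity it requires remains open.

### AI USE STATEMENT

This paper was written by an AI model. It reports no experiments, and its proofs have not been independently reviewed.

## REFERENCES

Parand A. Alamdari, Soroush Ebadian, and Ariel D. Procaccia. Policy aggregation. *NeurIPS*, 2024.

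Hamidreza Alipour and Mohak Goyal. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.

Anonymous. Linear distortion of unclipped RLHF at every KL budget. Submission to ICLR 2027, 2026.

Yakov Babichenko, Michal Feldman, Ron Holzman, and Vishnu V. Narayan. Fair division via quantile shares. *STOC*, 2024.

Jacob Brodkey, Roberto Tamez, and Aaron Roth. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.

Souradip Chakraborty et al. MaxMin-RLHF: Alignment with diverse human preferences. *ICML*, 2024.

Yu Cheng, Zhihao Jiang, Kamesh Munagala, and Kangning Wang. Group fairness in committee selection. *ACM Transactions on Economics and Computation*, 8(4), 2020.

Paul F. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

J. D. Esary, F. Proschan, and D. W. Walkup. Association of random variables, with applications. *Annals of Mathematical Statistics*, 38(5), 1967.

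Duncan K. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica*, 38(1), 1970.

Paul Gölz, Nika Haghtalab, and Kunhe Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*, 2025.

Oliver Gross and Robert Wagner. A continuous Colonel Blotto game. RAND Research Memorandum RM-408, 1950.

Ehud Kalai. Proportional solutions to bargaining situations: Interpersonal utility comparisons. *Econometrica*, 45(7), 1977.

Rémi Munos et al. Nash learning from human feedback. *ICML*, 2024.

Kazusato Oko, Annie Ulichney, Nika Haghtalab, and Han Bao. Distortion of AI alignment revisited: RLHF is a decent utilitarian aligner. *ICML*, 2026.

Long Ouyang et al. Training language models to follow instructions with human feedback. *NeurIPS*, 2022.

Elisha A. Pazner and David Schmeidler. Egalitarian equivalent allocations: A new concept of economic equity. *Quarterly Journal of Economics*, 92(4), 1978.

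Shyam Sundhar Ramesh et al. Group robust preference optimization in reward-free RLHF. *NeurIPS*, 2024.

Anand Siththaranjan, Cassidy Laidlaw, and Dylan Hadfield-Menell. Distributional preference learning: Understanding and accounting for hidden context in RLHF. *ICLR*, 2024.

Joy Qiping Yang, Salman Salamatian, Ziteng Sun, Ananda Theertha Suresh, and Ahmad Beirami. Asymptotics of language model alignment. *ISIT*, 2024.

## A Random Labels

We prove (16) when $\eta>8\delta^\star$.

**A slope bound.** We first show that

$$\frac\eta8\le-D'(z)\le D(z)\qquad\text{whenever }\ \frac\eta2\le D(z)\le1-\frac\eta2.\tag{21}$$

The upper bound follows from $\sigma'\le\sigma$. For the lower bound, let $S=\{x:r_x>z\}$ and $s=\mu(S)$, and put

$$P=\sum_{x\in S}\mu_x\sigma(z-r_x),\qquad Q=\sum_{y\notin S}\mu_y\sigma(r_y-z).$$

Then $D(z)=s-P+Q$. Since $\sigma'(t)\ge\sigma(-|t|)/2$, we also have $-D'(z)\ge(P+Q)/2$. It suffices to prove $P+Q\ge\eta/4$.

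If $s\le\eta/4$, the bound $D(z)\ge\eta/2$ gives $Q\ge\eta/4$. If $1-s\le\eta/4$, the bound $D(z)\le1-\eta/2$ gives $P\ge\eta/4$.

Otherwise $s(1-s)\ge\eta/8$. Multiply (1) by $\mu_x$ and sum over $x\in S$. Comparisons inside $S$ contribute $s^2/2$ to each side and cancel. Every $p_{yx}$ is at least $\eta/2$, so

$$\frac{\eta^2}{16}\le\frac\eta2s(1-s)\le\sum_{x\in S,\,y\notin S}\mu_x\mu_y\sigma(r_y-r_x)\le4PQ\le(P+Q)^2.$$

The third inequality uses $\sigma(-t-t')\le e^{-t}e^{-t'}\le4\sigma(-t)\sigma(-t')$ for $t,t'\ge0$. This proves (21).

**Comparing the policies.** The function $D$ is a decreasing bijection from $\mathbb R$ to $(0,1)$. Define $z_0$ by $D(z_0)=\eta/2$. By (14), $r_x\le z_0$, and (21) holds throughout $[r_x,z_0]$. Integrating its two bounds and using $1/2\le1-\eta\le1$ gives

$$\log\left(1+\frac{\delta(x)}\eta\right)\le z_0-r_x\le\frac{8\delta(x)}\eta.$$

The function $t\mapsto\log(1+e^{-t}/\eta)$ is convex, and $\mathbb E_qr\ge\mathbb E_\pi r$. Hence

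$$\log\left(1+\frac{e^{-\mathbb E_q\ell}}\eta\right)\le z_0-\mathbb E_qr\le z_0-\mathbb E_\pi r\le\frac{8\delta^\star}\eta<1.$$

Since $e^t-1\le2t$ on $[0,1]$, we obtain $e^{-\mathbb E_q\ell}\le16\delta^\star$. This implies (16) and completes the proof of Theorem 1. □

## B Proof of Theorem 4

Fix $i$ and write $\varepsilon=\varepsilon_i$. The arithmetic–geometric mean inequality gives $\varepsilon\ge2\sqrt{7v}>5\sqrt v$.

**Concentrated comparison policies.** Let $\pi$ be any tilt in the definition of concentration, including $\mu$. The second derivative of $t\mapsto\log\mathbb E_\pi e^{tg_j}$ is a variance under another such tilt. Therefore

$$\log\mathbb E_\pi e^{tg_j}\le t\,\mathbb E_\pi g_j+t^2v/2\qquad(t\in\mathbb R).\tag{22}$$

For $0<s<M$, let $\pi_s$ minimize $\mathrm{KL}(\pi\|\mu)$ subject to $\mathbb E_\pi g_j\ge s$ for all $j$. Mixing a max-min policy with $\mu$, with weight $s/M$ on the former, shows that $\mathrm{KL}(\pi_s\|\mu)\le\tau s/M$. A slightly larger weight satisfies the constraints strictly. Lagrange duality and the equality case of (9) then show that $\pi_s$ is a tilt by a linear combination of the utilities.

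Using $\sigma(z)\le e^z$ and (22), we obtain

$$\mathbb E_{\pi_s}\delta_j\le\mathbb E_\mu e^{\beta g_j}\cdot\mathbb E_{\pi_s}e^{-\beta g_j}\le e^{\beta^2v-\beta s}.\tag{23}$$

Letting $s\uparrow M$ gives $\Gamma_0\ge\beta M-\beta^2v$.

**The positive part of the gain.** The bound $\sigma(-z)\ge\frac12e^{-z_+}$ and Jensen's inequality give

$$\ell_i(x)\le\log2+\beta\,\mathbb E_{y\sim\mu}\big(g_i(x)-g_i(y)\big)_+\le\log2+\beta g_i(x)_++\beta\sqrt v.\tag{24}$$

Combining this with (3) and the bound on $\Gamma_0$ yields

$$\mathbb E_q(g_i)_+\ge M-\varepsilon-\sqrt v.\tag{25}$$

**The negative part of the gain.** Let $H=\{g_i<0\}$ and $\delta_0=\frac12\alpha_ie^{-\beta\sqrt v}$. By (24), $\delta\ge\delta_0$ on $H$. Let $A=\{\delta<\delta_0\}$. Equation (23) with $s=2\varepsilon$ gives

$$\mathbb E_{\pi_{2\varepsilon}}\delta\le\alpha_ie^{-7-\beta\varepsilon}\le\delta_0/2.$$

Thus $\pi_{2\varepsilon}(A)\ge1/2$ by Markov's inequality, and (10) gives

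$$\Lambda:=\log\frac1{\mu(A)}\le\frac{4\varepsilon\tau}M+2\log2.$$

By (14), every output in $A$ has a higher reward than every output in $H$. If $q$ is saturated, then $q(H)=0$. Otherwise $q/\mu$ increases with the reward, so $q_x/\mu_x\le q(A)/\mu(A)\le e^\Lambda$ on $H$. The Chernoff bound from (22) gives $\mu(g_i<-t)\le e^{-t^2/(2v)}$. In either case,

$$\mathbb E_q(-g_i)_+\le\int_0^\infty\min\{1,e^{\Lambda-t^2/(2v)}\}\,dt\le\sqrt{2v\Lambda}+1.26\sqrt v\le\sqrt{8v\tau\varepsilon/M}+3\sqrt v.$$

Subtract this from (25) and use $4\sqrt v\le\varepsilon$ to obtain (8). □
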